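# Width and Persistent Topology: A Moore Bound in Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural learning theory measures a problem by its *width* $w$, the least number of contractive cells that cover the input space. It predicts that the topology of that space forces the width to be large. We determine by how much.

Suppose that cells have diameter at most $D$, and that $b$ independent homology classes of degree $k$ persist from scale $D$ to scale $tD$. For each fixed $k$, over all compact metric spaces, the least possible width is of order $b\,(t/\log 2b)^k$ when $t\ge\log 2b$, and $b^{1-\Theta(1/t)}$ for smaller $t$ above an absolute constant. This extends the Moore bound for graphs to every degree.

The bound has a constructive form that covers all scales at once. Every $n$-point metric space has a filtration with $O_k(n^{1+O(k/t)})$ simplices of dimension $k$ whose barcode is within a factor $\sqrt t$ of the Vietoris–Rips barcode. At factor $O(\sqrt{\log n})$, a total of $O(n)$ simplices suffices in all dimensions together. The first tradeoff is optimal for fixed $k$, up to the constant in the exponent, and the second factor is optimal for linear size.

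Finally, at a fixed ratio $t\ge9$ the number of persistent classes is $O_k(w^{O(k/\log k)})$. For Euclidean inputs of any dimension and large $t$, it is $O(w^{1+O(t^{-2/3})})$ in all degrees together.

## 1 Introduction

### 1.1 Motivation: the Price of a Hole

Consider a robot arm with $k$ revolving joints, driven by a library of local controllers. Each controller is reliable on a region of diameter $D$. The configurations form a $k$-dimensional torus, and if one turn of a joint has length $tD$, the library needs on the order of $t^k$ controllers.

Now add obstacles, or replace the arm by a vision system. The input space may have very many holes, of many dimensions, and no useful bound on its own dimension. Does each hole still cost $t^k$ controllers? One region can border many holes, so some sharing is possible. The question is how much.

Li (2026) makes this question part of the foundation of structural learning theory. The size of the smallest library is called the *width*, and a topology–geometry scaling law is proposed: $\beta_1$ independent loops of length $L$ force width at least $c\,\beta_1L/D$. The proof assumes that each cell meets a bounded number of the loops, so it excludes sharing by hypothesis. It also treats only loops.

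We remove both restrictions and find the law that remains, with matching examples. The effect of persistence is large. With $w$ cells there can be on the order of $w^{k+1}$ short-lived classes of degree $k$, but the number of long-lived classes is nearly linear in $w$.

### 1.2 Relationship to existing theory

Two boundary cases are classical. In degree one, the question is essentially that of the Moore bound for graphs of large girth (Alon et al., 2002; Bollobás and Szemerédi, 2002). For a single class, it is a covering form of the filling radius inequality (Gromov, 1983; Papasoglu, 2020; Liokumovich et al., 2022).

For many classes in higher degree, Gromov (1983) and Chen (2019) bound normalized Riemannian volumes below by $b/\exp(C\sqrt{\log b})$, with constants depending on the dimension of the manifold. Edelsbrunner et al. (2024) bound persistent Betti numbers linearly in a Euclidean space of fixed dimension. We assume no bound on dimension.

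The constructive question is that of sparsifying the Vietoris–Rips filtration.

- Sheehy (2013) obtained linear size when the doubling dimension is bounded.
- Without that assumption, Choudhary et al. (2019, 2021) obtained polynomial size at polylogarithmic approximation factors.
- At constant factors, the best general bound we know is in *Combinatorial Sparsification* (2026). For a parameter $m$, it gives factor $2^{m-1}\sqrt{2m-1}$ with $O\big((m\,n^{2m/(2m-1)})^{(k+1)/2}\big)$ simplices of dimension $k$.
- McCabe (2026) proved lower bounds showing that linear size at a constant factor is impossible in general.

The exponent in the third bound always exceeds $(k+1)/2$. Ours tends to $1$ in every degree, as it does for graph spanners (Althöfer et al., 1993).

Several tools are borrowed. Clustering by exponential shifts is due to Miller et al. (2013), and Lemma A.2 comes from the spanner constructions of Miller et al. (2015) and Elkin and Neiman (2019). Lemma A.3 is Papasoglu's separator argument, whose discrete form appears in Avvakumov et al. (2021). Random hierarchical partitions go back to Bartal (1996). Further credits accompany the proofs.

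### 1.3 Contributions and Paper Structure

The results come in three layers. Section 2 proves the Moore bound in every degree and the two-sided scaling law. Section 3 builds one sparse filtration for all scales and shows that its size is optimal. Section 4 studies large degrees, first for general metrics and then for Euclidean inputs. Proofs are in the appendices. Table 1 gives the analogy that guides the paper.

**Table 1.** Graph theory and its counterpart in a fixed degree $k$.

| Graphs | Degree $k$ | Section |
|---|---|---|
| Girth of order $t$ | Persistence from $D$ to $tD$ | 2 |
| At most $n^{1+O(1/t)}$ edges | At most $w^{1+O(k/t)}$ classes | 2 |
| $b$ long cycles need $bt/\log b$ vertices | $b$ classes need $b(t/\log b)^k$ cells | 2 |
| Spanner with $n^{1+O(1/t)}$ edges | Filtration with $n^{1+O(k/t)}$ simplices | 3 |
| Linear size at stretch $\log n$ | Linear size in all degrees together | 3 |

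## 2 Foundational Layer: The Scaling Law

**Notation.** The input space $(X,d)$ is a compact metric space, and $B(x,r)$ is a closed ball. Homology has coefficients in any fixed field. Logarithms are natural. The letter $C$ denotes absolute constants, and $c_k,C_k$ depend only on $k$. We have not optimized constants.

**Definition 1 (Width; Li, 2026).** Fix a data distribution, a predictor class, a loss, and thresholds $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. An open set is *contractive* if some predictor is $\gamma$-Lipschitz on it and has conditional risk at most $\delta$ there. The *width* $w$ is the least number of contractive sets covering $X$. We call the problem *$D$-local* if every contractive set has diameter at most $D$.

Locality is the hypothesis of Li's scaling law. Our proofs use only one consequence of it: some set of at most $w$ points is within distance $D$ of every point of $X$.

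**Definition 2 (Persistent Betti number).** The Vietoris–Rips complex $\mathrm{VR}_r(X)$ consists of the finite subsets of $X$ of diameter at most $r$. For $L=tD\ge D$, put
$$b_k=b_k(X;D,L)=\operatorname{rank}\big[H_k(\mathrm{VR}_D(X))\to H_k(\mathrm{VR}_L(X))\big].$$

Thus $b_k$ counts the holes that are visible at the scale of a cell and are still unfilled at scale $L$. For a closed Riemannian manifold and small $D<L$, it is the ordinary Betti number (Hausmann, 1995).

A ratio $t<2$ gives almost no restriction. Take $k+1$ groups of $q$ points, with distance $2$ inside a group and $1$ between groups. The Rips complex is then a join of discrete sets, and $b_k(X;1,t)=(q-1)^{k+1}$. Large ratios behave differently.

**Theorem 3 (Moore bound in every degree).** For a $D$-local problem of width $w$, every $t>3$ and every $k\ge0$,
$$b_k\le 2w\,\mu(\mu-1)^k,\qquad\text{where }\mu=(2w)^{8/(t-3)}.$$
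In particular $b_k\le(2w)^{1+8(k+1)/(t-3)}$. If $t\ge3+20\log 2w$, then $\sum_k b_k\le6w$.

The sharp law requires one more step, which replaces the logarithm of the number of cells by the logarithm of the number of holes.

**Definition 4 (Width forced by topology).** Let $W_k(b,t)$ be the least width of a $D$-local problem with $b_k(X;D,tD)\ge b$, over all $X$ and $D$.

**Theorem 5 (Sharp topology–geometry scaling).** For integers $k,b\ge1$ and real $t\ge66$,
$$\frac{c_k\,b}{\big((2b)^{300/t}-1\big)^k}\ \le\ W_k(b,t)\ \le\ \frac{C^k\,b}{\big((2b)^{1/(5kt)}-1\big)^k}.$$
Consequently:

1. If $t\ge\log 2b$, then $W_k(b,t)$ equals $b\,(t/\log 2b)^k$ up to factors depending only on $k$.
2. If $t\le\log 2b$, then $c_k\,b^{1-300k/t}\le W_k(b,t)\le C_k\,b^{1-1/(5t)}$.

**Remark (How much can be shared).** Separate holes would cost $b\,t^k$ cells. When the holes are large, sharing can save one factor $\log 2b$ per degree, and no more. When $t$ is fixed, it can save a power of $b$. The overlap assumption in Li's product law is therefore necessary.

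**Remark (Below the width).** The lower bound also holds for the size of a maximal set with pairwise distances greater than $D$, since such a set is within $D$ of every point. No cell contains two of its points. If $W$ denotes the lower bound, then $K$ cells leave at least a fraction $1-K/W$ of this set uncovered.

## 3 Layer 1: Sparse Models at All Scales

Section 2 fixes the cell diameter. A learner with a sample of $n$ points does not know that scale in advance, and needs one small object that records the topology at every scale.

**Definition 6 (Model of stretch $t$).** Let $X$ be finite. A *model of stretch $t$* is an increasing family of simplicial complexes $S_r\subseteq\mathrm{VR}_{tr}(X)$, $r>0$, together with simplicial maps $f_r:\mathrm{VR}_r(X)\to S_r$. We require the following up to homotopy:

1. The maps $f_r$ commute with the inclusions in the two families.
2. The composite $\mathrm{VR}_r\to S_r\subseteq\mathrm{VR}_{tr}$ is the inclusion.
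3. The composite $S_r\subseteq\mathrm{VR}_{tr}\to S_{tr}$ is the inclusion.

The simplices of the model are those of $\bigcup_rS_r$.

These conditions interleave the homology of $\mathrm{VR}_r$ and $S_{r/\sqrt t}$ with multiplicative factor $\sqrt t$. By algebraic stability (Bauer and Lesnick, 2015), the two barcodes can be matched so that endpoints differ by a factor of at most $\sqrt t$. Only bars with death-to-birth ratio at most $t$ may be left unmatched.

**Theorem 7 (Sparse models for arbitrary metrics).** Let $X$ be a metric space with $n\ge2$ points. Let $t\ge12$ and $\mu=(2n^2)^{128/(t-8)}$.

1. There is a model of stretch $t$ with at most $7n(4\mu)^{k+2}$ simplices of dimension $k$, for all $k$ simultaneously.
2. If $t\ge8+1000\log(2n^2)$, there is a model of stretch $t$ with at most $400n$ simplices in total.

In each case a randomized algorithm lists generating simplices of such a model with probability at least $1/4$. Its running time is polynomial in $n$, $\log t$, and the logarithm of the ratio of the largest to the smallest distance.

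In particular, the Rips barcode of any $n$ points has only $O(n)$ bars of ratio greater than $C\log n$, counting all degrees and all scales.

**Proposition 8 (Optimality).** Let $t\ge1$, $k\ge1$ and $n=m^k$, where $m\ge3^{4t}$ is an integer. There is a metric space with at most $n$ points for which every filtered complex whose homology is $\sqrt t$-interleaved with its Rips homology has at least $24^{-k}n^{1+1/(4t)}$ cells of dimension $k$.

For fixed $k\ge1$, the optimal size at a large constant approximation factor $c$ is therefore $n^{1+\Theta(1/c^2)}$. The case $k=1$ also shows that linear size requires $c=\Omega(\sqrt{\log n})$.

**Remark (Why the scales do not accumulate).** The construction splits clusters recursively. One split cuts a small ball into a number of pieces that is dominated by a geometric random variable. A geometric sum of geometric variables is again geometric. The whole hierarchy therefore has the same kind of exponential tail as one split, and this tail controls all dimensions together.

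## 4 Layer 2: High Degrees and the Metric Slingshot

At a fixed ratio $t$, the exponent in Theorem 3 grows linearly with $k$. For $t<2$, linear growth is the truth. Above an absolute constant, it is not.

**Theorem 9 (Sublinear exponent).** For a $D$-local problem of width $w$, every $t\ge9$ and every $k\ge2$,
$$b_k\le C_k\,w^{Ck/\log k}.$$

The proof treats a point of the Rips complex as a probability distribution on a cluster. It assigns to each distribution a nearby label that a few samples can narrow down to a short list. The labels of an entire simplex then come from a few such lists.

For Euclidean inputs, the dependence on the degree disappears. Li's *metric slingshot* proposes to move a problem into a low-dimensional latent space that carries a fixed grid. With a latent dimension of order $\log w$, this idea gives the following bound.

**Theorem 10 (Euclidean inputs).** Suppose $X$ is a subset of a Hilbert space. For a $D$-local problem of width $w$ and every $t\ge25$,
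$$\sum_{k\ge0}b_k\le(2w)^{1+Ct^{-2/3}}.$$

The constant depends neither on the ambient dimension nor on the degree.

## 5 Summary: From Width to Sparse Topology

Persistent holes can share cells only to a limited extent. Theorem 5 measures that extent in each fixed degree. Theorem 7 turns the same mechanism into an optimal sparse filtration for arbitrary metric spaces. Theorems 9 and 10 show that further savings occur in high degrees.

Two questions are not settled here. We have not determined the optimal dependence of the exponent on $k$ for general metrics. We also have no matching lower bound for the exponent in Theorem 10.

## References

- N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs Combin.* 18, 2002.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.
- S. Avvakumov, A. Balitskiy, A. Hubard, R. Karasev. Systolic inequalities for the number of vertices. arXiv:2106.10429, 2021.
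- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- U. Bauer, M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.* 6, 2015.
- B. Bollobás, E. Szemerédi. Girth of sparse graphs. *J. Graph Theory* 39, 2002.
- L. Chen. Embolic volume and Betti numbers. arXiv:1911.10767, 2019.
- A. Choudhary, M. Kerber, S. Raghvendra. Polynomial-sized topological approximations using the permutahedron. *Discrete Comput. Geom.* 61, 2019.
- A. Choudhary, M. Kerber, S. Raghvendra. Improved approximate Rips filtrations with shifted integer lattices and cubical complexes. *J. Appl. Comput. Topol.* 5, 2021.
- *Combinatorial Sparsification of Vietoris-Rips Filtrations.* arXiv:2612.27430, 2026.
- H. Edelsbrunner, M. Kahle, S. Kanazawa. Maximum persistent Betti numbers of Čech complexes. arXiv:2409.05241, 2024.
- M. Elkin, O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *ACM Trans. Algorithms* 15, 2019.
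- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021.
- M. Gromov. Filling Riemannian manifolds. *J. Differential Geom.* 18, 1983.
- J.-C. Hausmann. On the Vietoris–Rips complexes and a cohomology theory for metric spaces. *Ann. of Math. Stud.* 138, 1995.
- W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64, 2018.
- X. Li. Structural learning theory: a metric-topology factorization approach. arXiv:2602.07974, 2026.
- Y. Liokumovich, B. Lishak, A. Nabutovsky, R. Rotman. Filling metric spaces. *Duke Math. J.* 171, 2022.
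- K. McCabe. Lower bounds for approximating the Vietoris-Rips filtration. arXiv:2607.06524, 2026.
- G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.
- P. Papasoglu. Uryson width and volume. *Geom. Funct. Anal.* 30, 2020.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. R. Sheehy. Linear-size approximations to the Vietoris–Rips filtration. *Discrete Comput. Geom.* 49, 2013.

## Appendix A. Proofs for Section 2

For a $D$-local problem of width $w$, choose one point from each cell of a smallest cover. This gives a set $V$ with $|V|\le w$ and a map $\nu:X\to V$ with $d(x,\nu(x))\le D$.

Two simplicial maps are *contiguous* if the two images of each simplex lie in a common simplex. Contiguous maps are homotopic.

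### A.1 Three lemmas

**Lemma A.1 (Labels).** If $\ell:X\to X$ moves each point by at most $(L-D)/2$, then $b_k$ is at most the number of $k$-simplices of the complex $\ell(\mathrm{VR}_D(X))$.

*Proof.* If $\sigma$ has diameter at most $D$, then $\sigma\cup\ell(\sigma)$ has diameter at most $L$. So $\ell$ is contiguous to the inclusion $\mathrm{VR}_D\subseteq\mathrm{VR}_L$. The induced map on $H_k$ therefore factors through $H_k(\ell(\mathrm{VR}_D))$. ∎

Let $G_\mu$ be a geometric variable of mean $\mu\ge1$, so that $\Pr(G_\mu>m)=q^m$ for integers $m\ge0$, where $q=1-1/\mu$. Summation by parts gives
$$\mathbb E\binom{G_\mu}{k+1}=\sum_{m\ge0}\binom mkq^m=\mu(\mu-1)^k,\qquad \mathbb E\binom{G_\mu+k}{k+1}=\sum_{m\ge0}\binom{m+k}kq^m=\mu^{k+1}.\tag{1}$$

A *race* has a finite set of centers $\mathcal C\subseteq X$ and a rate $\lambda>0$. Draw independent exponential shifts $\xi_c$ of rate $\lambda$. Label each $x$ by the center maximizing $\xi_c-d(x,c)$, breaking ties by a fixed order. Comparison with a nearest center shows that
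$$d(x,\text{label of }x)\le d(x,\mathcal C)+\max_c\xi_c.\tag{2}$$

**Lemma A.2 (Races).** For any $v\in X$, the number of labels used on $B(v,r)$ is stochastically dominated by $G_\mu$ with $\mu=e^{2\lambda r}$.

*Proof.* Put $Y_c=\xi_c-d(v,c)$. By the triangle inequality, any label $c$ used on the ball has $Y_c\ge\max_{c'}Y_{c'}-2r$. If more than $m$ labels are used, the top $m$ scores are therefore all within $2r$ of the $(m+1)$-st score $y$.

Condition on $y$, on its index, and on the set of the top $m$ indices. Those $m$ scores are then independent, each conditioned to exceed $y$. We have
$$\Pr(Y_c\le y+2r\mid Y_c>y)\le1-e^{-2\lambda r}.$$
Indeed, memorylessness gives equality when $y\ge-d(v,c)$, and otherwise the probability is smaller. Multiply these $m$ bounds. ∎

**Lemma A.3 (Separators).** Let $\Gamma$ be a graph on a finite set $V$, and let $s,k\ge1$ be integers. There are sets $V=Z_k\supseteq\dots\supseteq Z_0$ such that:

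1. For $1\le i\le k$, each component of the graph induced on $Z_i\setminus Z_{i-1}$ lies in a ball of radius $s$ for the path metric of $\Gamma$.
2. For each $z\in Z_0$, we have $|B_\Gamma(z,s)|\ge s^k/k!$.

*Proof.* Given $Z_i$, choose $Z_{i-1}\subseteq Z_i$ of least cardinality subject to the first property. A choice exists because $Z_i$ itself is admissible.

Fix $z\in Z_0$ and an integer $0\le r\le s$. Let $\Sigma_r$ be the sphere of radius $r$ about $z$ in $\Gamma$, and put
$$Z'=\big(Z_{i-1}\setminus B_\Gamma(z,r)\big)\cup(Z_i\cap\Sigma_r).$$
A component of $Z_i\setminus Z'$ avoids $\Sigma_r$. It therefore lies either inside $B_\Gamma(z,r)$ or inside a component of $Z_i\setminus Z_{i-1}$. So $Z'$ is admissible, and minimality gives
$$|Z_{i-1}\cap B_\Gamma(z,r)|\le|Z_i\cap\Sigma_r|.$$

Writing $a_i(r)=|Z_i\cap B_\Gamma(z,r)|$, we get $a_i(r)\ge\sum_{j=0}^ra_{i-1}(j)$. Since $a_0\ge1$, induction gives $a_k(s)\ge\binom{s+k}k\ge s^k/k!$. ∎

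### A.2 Proof of Theorem 3

Put $R=(t-3)D/2$. Run a race with centers $V$ and rate $\lambda=\log(2w)/R$. With probability at least $1/2$, all shifts are at most $R$. On that event, (2) shows that labels move points by at most $R+D=(L-D)/2$.

Every simplex of $\mathrm{VR}_D(X)$ lies in $B(v,2D)$ for some $v\in V$. By Lemma A.2 and (1), the expected number of $(k+1)$-subsets of the labels used on one such ball is at most $\mu(\mu-1)^k$, where
$$\mu=e^{4\lambda D}=(2w)^{8/(t-3)}.$$
Sum over $v$. Conditioning on the event above at most doubles the expectation, so Lemma A.1 gives the bound.

If $t\ge3+20\log2w$, then $\mu\le3/2$, and summing over $k$ gives at most $6w$. ∎

### A.3 Proof of Theorem 5

**Lower bound.** Suppose $b_k\ge b\ge1$, and fix an integer $1\le s\le t/66$. Join two points of $V$ when their distance is at most $3D$. Apply Lemma A.3 to this graph $\Gamma$.

Choose a maximal set $\mathcal C\subseteq Z_0$ whose pairwise $\Gamma$-distances exceed $2s$, and let $h=|\mathcal C|$. The $\Gamma$-balls of radius $s$ about its points are disjoint, so
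$$w\ge h\,s^k/k!.\tag{3}$$

Define $p:V\to V$ to be the identity on $Z_0$. On each component of $Z_i\setminus Z_{i-1}$, let $p$ be constant, equal to the center of a $\Gamma$-ball of radius $s$ containing that component.

For $\sigma\in\mathrm{VR}_D(X)$, the set $\nu(\sigma)$ is a clique of $\Gamma$. There are two cases.

- If $\nu(\sigma)$ misses $Z_0$, it meets at most one component in each of the $k$ layers. Hence $|p\nu(\sigma)|\le k$.
- Otherwise, $p\nu(\sigma)$ lies within $\Gamma$-distance $2s+1+s\le4s$ of some $c\in\mathcal C$. Hence $p\nu(\sigma)\subseteq B(c,12sD)$.

If $h=0$, only the first case occurs, and Lemma A.1 applied to $p\nu$ gives $b_k=0$. Thus $h\ge1$.

Run a race with centers $\mathcal C$ and rate $4\log(2h)/L$. Let $\ell$ be its labeling on $\bigcup_{c\in\mathcal C}B(c,12sD)$ and the identity elsewhere. With probability at least $1/2$, all shifts are at most $L/4$. In that case $\ell p\nu$ moves points by at most
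$$D+3sD+12sD+L/4\le(L-D)/2.$$

Relabeling cannot increase the size of a set, so only simplices in the second case contribute $k$-simplices to the image. Apply Lemma A.2 to the $h$ balls, with $\mu=(2h)^{96s/t}$. As in Section A.2,
$$b\le2h\,\mu^{k+1}\le(2h)^{1+\alpha},\qquad\text{where }\alpha=192ks/t.$$
Since $1/(1+\alpha)\ge1-\alpha$, inequality (3) gives
$$w\ge\frac{s^k}{2\,k!}\;b^{\,1-192ks/t}.\tag{4}$$

If $t\ge100\log2b$, take $s=\lfloor t/(100\log2b)\rfloor$, which is at most $t/66$. Then
$$w\ge\frac{e^{-2k}}{2\,k!}\,b\Big(\frac t{200\log2b}\Big)^k\ge\frac{e^{-2k}}{2\,k!}\cdot\frac b{((2b)^{300/t}-1)^k}.$$
If $t<100\log2b$, take $s=1$. Now $(2b)^{100/t}>e$, so $(2b)^{300/t}-1\ge(2b)^{200/t}$, and (4) again gives the claim.

**Upper bound.** We use the theorem of Erdős and Sachs (1963): for integers $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with $N_0\le\Delta^g$ vertices. Its cycle rank is at least $N_0(\Delta/2-1)\ge N_0\Delta/6$. Disjoint copies can be joined by bridges without changing the girth or the total cycle rank.

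*Step 1: graphs.* Put $g=\lfloor3t\rfloor+1$. We claim that for every integer $a\ge1$ there is a connected graph of girth at least $g$ and cycle rank at least $a$, with at most
$$\frac{Ca}{(2a)^{1/(g+1)}-1}\tag{5}$$
vertices.

If $\Delta=\lfloor(2a)^{1/(g+1)}\rfloor\ge3$, take just enough copies of the graph above. They have at most $6a/\Delta+\Delta^g\le8a/\Delta$ vertices, which satisfies (5).

Otherwise put $g_0=\max\{3,\lfloor\log_32a\rfloor\}\le g$. Copies of a cubic graph of girth at least $g_0$ reach cycle rank $a$ with at most $2a+3^{g_0}\le29a$ vertices. Subdivide each edge into $\lceil g/g_0\rceil$ edges. The result has $O(ag/\log2a)$ vertices. This satisfies (5), because $e^y-1\le2y$ for $0\le y\le\log3$.

*Step 2: products.* Let $\Gamma$ be a connected graph of girth greater than $3t$. Let $X$ be the $k$-th power of its vertex set, with the maximum of the coordinate path metrics. We claim that
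$$b_k(X;1,t)\ge\beta_1(\Gamma)^k.\tag{6}$$

Extend any $1$-cochain of $\Gamma$ to pairs of vertices at distance at most $t$, by summing along the unique shortest path. A closed walk of length at most $3t$ traverses a tree, so its sum is zero. The extension is therefore a cocycle on the Rips complex of the vertex set at scale $t$.

The standard product triangulation of $\Gamma^k$ is a subcomplex of $\mathrm{VR}_1(X)$. Pull back $k$ extended cocycles along the $k$ coordinate projections and take their cup product on $\mathrm{VR}_t(X)$. By the Künneth formula, the restrictions of these products span $H^k(\Gamma^k)$. Hence $H_k(\Gamma^k)\to H_k(\mathrm{VR}_t(X))$ is injective, which proves (6).

Take $a=\lceil b^{1/k}\rceil$ in Step 1. Then $b\le a^k\le2^kb$, $2a\ge(2b)^{1/k}$ and $g+1\le5t$. So $b_k(X;1,t)\ge b$, and $|X|$ satisfies the claimed upper bound.

*Step 3: a learning problem.* Give $X=\{x_1,x_2,\dots\}$ the uniform distribution, and assign to $x_i$ the target $i(\operatorname{diam}X+2)$. Allow all real predictors and use the loss $\min\{1,|\hat y-y|\}$.

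A predictor that is $\gamma$-Lipschitz on a set has loss below $1$ at no more than one point of that set. Every set with at least two points thus has conditional risk at least $1/2>\delta$. The nonempty contractive sets are exactly the singletons, so the problem is $1$-local and has width $|X|$.

**The two regimes.** Put $y=\log(2b)/t$. For fixed $A>0$, the quantity $e^{Ay}-1$ is comparable to $y$ when $y\le1$, and to $e^{Ay}$ when $y\ge1$. This gives statements 1 and 2. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 7

**Step 1: balls at every scale.** For $j\in\mathbb Z$, choose nested sets $N_j\supseteq N_{j+1}$, where $N_j$ is maximal among subsets of $X$ with pairwise distances greater than $2^j$. For $v\in N_j$, put
$$A_{j,v}=B(v,2^{j+1}),\qquad\theta_{j,v}=2^{-j-1}\max_{x\in A_{j,v}}d(v,x)\in[0,1].$$
Every simplex of $\mathrm{VR}_{2^j}$ lies in some $A_{j,v}$. Every $A_{j,v}$ lies in some $A_{j+1,v'}$. We claim that
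$$\sum_j\sum_{v\in N_j}\theta_{j,v}\le12n.\tag{7}$$

Call a pair $(i,v)$ *crowded* if $v\in N_i$ and $2^i<d(v,x)\le2^{i+1}$ for some $x$. For fixed $i$, at most $|N_i|-|N_{i+3}|$ crowded pairs have $v\notin N_{i+3}$.

If a crowded pair has $v\in N_{i+3}$, choose $u\in N_i$ within $2^i$ of $x$. Then $0<d(u,v)\le3\cdot2^i$. Points of $N_{i+3}$ are more than $8\cdot2^i$ apart, so $u\notin N_{i+3}$, and different $v$ give different $u$. There are again at most $|N_i|-|N_{i+3}|$ such pairs. Summing over $i$ gives at most $6n$ crowded pairs.

If $\theta_{j,v}>0$, the farthest point of $A_{j,v}$ from $v$ yields a crowded pair $(i,v)$ with $i\le j$ and $\theta_{j,v}\le2^{i-j}$. Each crowded pair is charged at most $\sum_{j\ge i}2^{i-j}=2$. This proves (7).

**Step 2: a random hierarchy.** Put $\tau=(t-8)/4$ and
$$\lambda_j=\frac{2\log(2n^2)}{\tau2^j}.$$
Let $\Pi_j=\{X\}$ whenever $\tau2^j\ge\operatorname{diam}X$. To obtain $\Pi_j$ from $\Pi_{j+1}$, split each cluster of diameter greater than $\tau2^j$ by an independent race of rate $\lambda_j$. The centers of that race are all the points of the cluster.

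Call a split *good* if its shifts are at most $\tau2^j/2$. Conditionally on the past, a split fails to be good with probability at most $1/(2n)$. By (2), a good split produces pieces of diameter at most $\tau2^j$, and hence at least two pieces. If the first $n-1$ splits are good, no further split occurs.

So with probability at least $1/2$, all splits are good. On this event, clusters of $\Pi_j$ have diameter at most $\tau2^j$ for every $j$.

We next count, without conditioning on that event, the clusters meeting a ball of radius $\rho$. Given $\Pi_{j+1}$, each cluster meeting the ball independently contributes a number of pieces dominated by $G_{\exp(2\rho\lambda_j)}$, by Lemma A.2.

The generating function $g_\alpha$ of $G_\alpha$ satisfies
$$1/g_\alpha(z)-1=\alpha\,(1/z-1).$$
Hence $g_\alpha\circ g_\beta=g_{\alpha\beta}$. In words, a sum of $G_\alpha$ independent copies of $G_\beta$ has the law of $G_{\alpha\beta}$. By induction, the number of clusters of $\Pi_j$ meeting the ball is dominated by a geometric variable of mean
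$$\exp\Big(2\rho\sum_{i\ge j}\lambda_i\Big)=\exp(4\rho\lambda_j).$$

Let $M_{j,v}$ count the clusters of $\Pi_{j-1}$ meeting $A_{j,v}$. Write $\theta=\theta_{j,v}$ and take $\rho=\theta2^{j+1}$. The dominating mean is then $\mu^\theta$. With $q=1-1/\mu$, we have both $1-\mu^{-\theta}\le q$ and $1-\mu^{-\theta}\le\theta\log\mu\le\theta\mu q$. Therefore
$$\Pr(M_{j,v}>m)\le\theta_{j,v}\,\mu\,q^m\qquad(m\ge1).$$
For every nondecreasing function $\varphi$ with $\varphi(1)=0$, summation by parts and (7) give
$$\mathbb E\sum_{j,v}\varphi(M_{j,v})\le12n\mu\;\mathbb E\varphi(G_\mu).\tag{8}$$

**Step 3: the model.** Assume that all splits are good. Order $X$, and let $p_j(x)$ be the least element of the cluster of $\Pi_j$ containing $x$. Then
$$p_ip_j=p_{\max(i,j)},$$
and $p_j$ is the identity for all sufficiently small $j$. Define
$$F_{j,v}=p_{j-1}(A_{j,v})\cup p_j(A_{j,v}).$$
Let $K_J$ consist of all subsets of the sets $F_{j,v}$ with $j\le J$. For $2^{J-1}<r\le2^J$, put $S_r=K_J$ and $f_r=p_J$.

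The set $A_{j,v}\cup F_{j,v}$ has diameter at most $(2\tau+4)2^j=t\,2^{j-1}$. This proves $S_r\subseteq\mathrm{VR}_{tr}$ and, by contiguity, condition 2 of Definition 6. On $\mathrm{VR}_{2^J}$, the maps $p_J$ and $p_{J+1}$ are contiguous in $K_{J+1}$, which gives condition 1.

For condition 3, let $J'=\lceil\log_2(tr)\rceil\ge J$, and take $j\le J$ and $i\le J'$. Then
$$p_{i-1}(F_{j,v})\cup p_i(F_{j,v})=\begin{cases}F_{j,v},&i\le j,\\ p_{i-1}(A_{j,v})\cup p_i(A_{j,v}),&i>j.\end{cases}$$
In the second case the set lies in some $F_{i,v'}$, because $A_{j,v}$ lies in some $A_{i,v'}$. Thus $p_{i-1}$ and $p_i$ are contiguous maps $K_J\to K_{J'}$. A finite chain of these contiguities joins the inclusion to $p_{J'}$.

**Step 4: size.** If $M_{j,v}=1$, then $F_{j,v}$ is either a vertex or an edge $\{x,p_j(x)\}$ with $p_{j-1}(x)=x\ne p_j(x)$. Each $x$ gives at most one such edge. In general $|F_{j,v}|\le2M_{j,v}$.

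For $k\ge1$, the number of $k$-simplices is therefore at most $n+Y_k$, where
$$Y_k=\sum_{j,v}\binom{2M_{j,v}}{k+1}\mathbf 1[M_{j,v}\ge2].$$
Since $\binom{2m}{k+1}\le2^{k+1}\binom{m+k}{k+1}$, equations (1) and (8) give
$$\mathbb EY_k\le B_k:=12n\mu(2\mu)^{k+1}.$$
By Markov's inequality, $\sum_{k\ge1}2^{-k}Y_k/B_k\le4$ with probability at least $3/4$. On this event $Y_k\le6n(4\mu)^{k+2}$ for every $k\ge1$. With probability at least $1/4$, this holds and all splits are good. This proves part 1.

In part 2 we have $\mu\le8/7$, so $q\le1/8$ and
$$\mathbb E\,4^{G_\mu}=\frac{4(1-q)}{1-4q}\le7.$$
Apply (8) with $\varphi(m)=4^m\mathbf 1[m\ge2]$. The expectation is at most $96n$. With probability at least $1/4$, all splits are good and the model has at most $384n+2n\le400n$ simplices.

Finally, every $F_{j,v}$ is a singleton when $t2^j$ is below the smallest distance or $2^{j-1}$ is above the diameter. Each remaining level takes polynomial time, and the algorithm aborts if a split is not good. ∎

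### B.2 Proof of Proposition 8

Let $\Delta=\lfloor m^{1/(4t)}\rfloor\ge3$ and $g=\lfloor3t\rfloor+1\le4t$. The Erdős–Sachs graph has at most $m$ vertices. Copies of it, joined by bridges, form a graph with between $m/2$ and $m$ vertices and cycle rank at least
$$m\Delta/12\ge m^{1+1/(4t)}/24.$$
The proof of (6) holds for all $t\ge1$, so the $k$-th power $X$ has $b_k(X;1,t)\ge24^{-k}n^{1+1/(4t)}$.

A $\sqrt t$-interleaving factors the map $H_k(\mathrm{VR}_1)\to H_k(\mathrm{VR}_t)$ through the homology of one complex of the other filtration. That complex has at least $b_k$ cells of dimension $k$. ∎

## Appendix C. Proofs for Section 4

Rescale so that $D=1$, and let $V$ and $\nu$ be as in Appendix A. For $t\ge3$, the inclusion $\mathrm{VR}_1(X)\subseteq\mathrm{VR}_t(X)$ is contiguous to $\nu$, which factors through the inclusion
$$\mathrm{VR}_3(V)\subseteq\mathrm{VR}_t(V).\tag{9}$$
It suffices to bound the rank of (9) on homology.

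### C.1 Proof of Theorem 9

The next lemma is a form of list-global stability (Ghazi et al., 2021). Its proof uses the reduction of correlation by conditioning (Raghavendra and Tan, 2012) and sampling by exponential clocks (Li and El Gamal, 2018).

**Lemma C.1 (Short lists).** Let $\mathcal M$ be a finite nonempty set of probability measures on $V$, each with support of diameter at most $3$. Let $J\ge1$ be an integer and $N=8^J$. There are labels $\ell(\pi)\in V$ for $\pi\in\mathcal M$, and lists $T_c\subseteq V$ for $c\in V^N$, such that:

1. The label $\ell(\pi)$ is within distance $3$ of a point in the support of $\pi$.
2. For each $\pi$, we have $\Pr_{c\sim\pi^N}[\ell(\pi)\in T_c]\ge1/2$.
3. Each list has size at most $Cw^{300/J}\log(2|\mathcal M|)$.

*Proof.* Choose $M$ uniformly from $\mathcal M$. All samples below are conditionally independent with law $M$.

*An entropy plateau.* For a tuple $a$ of samples, let $\Lambda(a)$ be the set of points of $V$ within distance $3$ of every entry. It contains the support of $M$, so it is nonempty. Let $\Phi(s)=\mathbb E\log|\Lambda(a)|$ for a tuple of length $s$. This function is nonincreasing and takes values in $[0,\log w]$. Hence some $s\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
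$$\Phi(s)-\Phi(2s)\le(\log w)/J.\tag{10}$$

*Nearly independent blocks.* Let $a_1,a_2,\dots$ be disjoint blocks of $s$ samples, and let $c$ be a further block of $N$ samples. By the chain rule,
$$\sum_{m=0}^{N/s}I(a_1;a_{m+2}\mid a_2,\dots,a_{m+1})\le H(a_1)\le s\log w.$$
By exchangeability, some initial segment $c'$ of $c$ therefore satisfies
$$I(a_1;a_2\mid c')\le(s^2/N)\log w\le(\log w)/J.\tag{11}$$

*A predictable random label.* Draw $u$ uniformly from $\Lambda(a_1)\cap\Lambda(a_2)$, using fresh randomness. The chain rule gives
$$I(u;a_1\mid c')\le I(a_1;a_2\mid c')+I(u;a_1\mid a_2,c').$$
Expanding the two terms that involve $u$,
$$H(u\mid c')\le H(u\mid a_1,c')+H(u\mid a_2,c')-H(u\mid a_1,a_2,c')+I(a_1;a_2\mid c').$$
Here $H(u\mid a_i,c')\le\Phi(s)$ and $H(u\mid a_1,a_2,c')=\Phi(2s)$. Also $H(u\mid M)\ge\Phi(2s)$ and $H(u\mid c)\le H(u\mid c')$. With (10) and (11), this yields
$$H(u\mid c)-H(u\mid M)\le\varepsilon:=3(\log w)/J.$$

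Let $Q_\pi$ be the law of $u$ given $M=\pi$, and let $P_c$ be its law given $c$. The last inequality says that $\log(Q_M(u)/P_c(u))$ has mean at most $\varepsilon$. Since $u$ and $c$ are independent given $M$, its negative part has mean at most $\mathbb E[P_c(u)/Q_M(u)]\le1$. By Markov's inequality, with probability at least $0.99$,
$$Q_M(u)\le e^{100(\varepsilon+1)}P_c(u).\tag{12}$$

*Deterministic labels.* Draw independent exponential variables $E_v$ of rate one, for $v\in V$. Let $\ell(\pi)$ minimize $E_v/Q_\pi(v)$ over the support of $Q_\pi$. This label has law $Q_\pi$ and satisfies property 1. The minimum value is exponential of rate one, so it is at most $5$ with probability greater than $0.99$.

Put $B=5e^{100(\varepsilon+1)}$ and $T_c=\{v:E_v\le BP_c(v)\}$. The expected size of $T_c$ is at most $B$. Replace $T_c$ by the empty set if its size exceeds $100B$.

The triple $(M,c,\ell(M))$ has the law of $(M,c,u)$. By (12) and a union bound, $\Pr[\ell(M)\notin T_c]\le0.03$. Fix values of the $E_v$ for which this inequality still holds. Then property 2 holds for at least half of $\mathcal M$.

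Keep the labels of those measures, and repeat the argument on the remaining ones. After at most $1+\log_2|\mathcal M|$ rounds, every measure has a label. For each $c$, take the union of its lists over all rounds. ∎

We now prove the theorem. For $k<64$, the trivial bound $w^{k+1}$ suffices. Otherwise put $J=\lfloor\log_{64}k\rfloor$, so that $N=8^J\le\sqrt k$.

Let $K$ be the $k$-skeleton of $\mathrm{VR}_3(V)$. Its $k$-th homology surjects onto that of $\mathrm{VR}_3(V)$, and its points are probability measures of the kind considered in Lemma C.1. Subdivide $K$ barycentrically until the vertices of each small simplex are within total variation distance $1/(4N)$ of one another. The number of subdivisions depends only on $k$, so the new vertex set $\mathcal M$ has size at most $C_kw^{k+1}$.

Apply Lemma C.1 to $\mathcal M$. For $\sigma\in K$, the vertices of $\sigma$ and the labels of all subdivision vertices in $\sigma$ together have diameter at most $9\le t$. The labels therefore define a simplicial map into $\mathrm{VR}_t(V)$. A straight-line homotopy joins this map to the inclusion of $K$. It remains to count the $k$-simplices in its image.

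Take a small simplex with vertices $\pi_0,\dots,\pi_k$. The product measures $\pi_i^N$ and $\pi_0^N$ are within total variation distance $1/4$. So each $\ell(\pi_i)$ belongs to $T_c$ with probability at least $1/4$ when $c\sim\pi_0^N$.

Put $m=\lceil4\log(k+1)\rceil$. Since $(k+1)(3/4)^m<1$, some $m$ lists together contain all $k+1$ labels. There are at most $w^{Nm}$ ways to choose these lists. Hence
$$b_k\le w^{Nm}\big(m\max_c|T_c|\big)^{k+1}\le C_k\,w^{Nm+300(k+1)/J}(\log2w)^{k+1}.$$
Finally, $Nm=O(\sqrt k\log k)$ and $(\log2w)^{k+1}\le C_kw$. The total exponent is $O(k/\log k)$. ∎

### C.2 Proof of Theorem 10

Choudhary et al. (2021) also combine dimension reduction with cubical complexes, at an approximation factor that grows with the dimension. We keep the factor constant by counting the faces of a randomly shifted grid that meet a Euclidean ball.

By Johnson and Lindenstrauss (1984), there is a map $\phi:V\to\mathbb R^m$, with $1\le m\le C\log2w$, such that
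$$d(v,v')\le|\phi(v)-\phi(v')|\le2\,d(v,v').$$
Extend $\phi$ linearly over the simplices of $\mathrm{VR}_3(V)$. The image of a point of a simplex is within $6$ of the image of each vertex of that simplex. In particular, the image lies in $U=\bigcup_vB(\phi(v),6)$.

**The cubical complex.** Take a cubical grid of side $s=t/(2\sqrt m)$, with a uniformly random shift. A closed face $F$ of this grid fixes the coordinates in some set $I$ at grid values, and lets each other coordinate range over a grid interval.

The *dual cube* of $F$ lets the coordinates in $I$ range within $s/2$ of their values, and fixes the others at the midpoints of their intervals. Every point of the dual cube is within $s\sqrt m/2=t/4$ of every point of $F$.

Let $Q$ consist of the dual cubes of the faces meeting $U$. It is a cubical complex, because the faces of the dual cube of $F$ are dual to the grid faces containing $F$.

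**Factoring through $Q$.** For small $\eta>0$, define a continuous map $\Psi:\mathbb R^m\to\mathbb R^m$ coordinatewise. A coordinate at distance at least $\eta$ from all grid values is sent to the midpoint of its interval. Across the $\eta$-neighborhood of each grid value, interpolate affinely.

The map $\Psi$ moves points by at most $t/4$. Moreover, $\Psi(y)$ lies in the dual cube of a face within distance $\eta\sqrt m$ of $y$. Since $U$ is compact, $\Psi(U)\subseteq Q$ for small enough $\eta$.

Because $6+t/4<t/2$, the open balls of radius $t/2$ about the points $\phi(v)$ cover $Q$. A subordinate partition of unity gives a map $g:Q\to\mathrm{VR}_t(V)$.

Let $y$ lie in a simplex $\sigma$ of $\mathrm{VR}_3(V)$. Every vertex of $\sigma$, and every vertex in the support of $g\Psi\phi(y)$, has its $\phi$-image within $t/2$ of $\Psi\phi(y)$. Together these vertices form a simplex of $\mathrm{VR}_t(V)$. A straight-line homotopy therefore joins $g\Psi\phi$ to (9), and $\sum_kb_k$ is at most the number of cells of $Q$.

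**Counting cells.** Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. For a fixed set $I$, the expected number of faces of type $I$ meeting a ball of radius $6$ is
$$s^{-m}\operatorname{vol}\big(B(0,6)+[0,s]^{[m]\setminus I}\big)=\sum_{I'\supseteq I}\omega_{|I'|}(6/s)^{|I'|},$$
by Steiner's formula for a cube. Summing over $I$ gives
$$\sum_{j=0}^m\binom mj2^j\omega_j\Big(\frac{12\sqrt m}t\Big)^j.$$

For $j\ge1$, we have $\binom mj\le(em/j)^j$ and $\omega_j\le(2\pi e/j)^{j/2}$. With $z=Cmt^{-2/3}$, the $j$-th term is thus at most $(z/j)^{3j/2}\le(z^j/j!)^{3/2}$. The whole sum is at most
$$\Big(\sum_{j\ge0}z^j/j!\Big)^{3/2}=e^{3z/2}.$$
For some shift, $Q$ therefore has at most $w\,e^{3z/2}\le(2w)^{1+Ct^{-2/3}}$ cells. ∎
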